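\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\spr}{\mathfrak s}
\newcommand{\pto}{\xrightarrow{p}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{The Price of Allocation Stability\\under Unequal Variances}
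\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-aware UCB can have unstable pull counts, and its Wald statistics then fail to be uniformly Gaussian. Could a better policy avoid these failures while keeping the same regret guarantee? We show that the first is unavoidable and the second is not. Consider all policies that pull each suboptimal arm at most $f(\sigma_a^2/\Delta_a^2+1/\Delta_a)$ times in expectation over $T$ rounds; variance-aware UCB has $f\asymp\log T$. The smallest worst-case fluctuation of the logarithm of a pull count among these policies has order $\log T/\sqrt f$, with constants independent of the number of arms. Stability is therefore attainable if and only if $f/\log^2T\to\infty$. With logarithmic regret and a fixed number of arms, it is attainable if and only if the ratios of the standard deviations are restricted to be $\exp\{o(\sqrt{\log T})\}$. Gaussian inference has no such cost. If the exploration constant of variance-aware UCB is drawn at random before the first round, the regret guarantee keeps its order, and the Wald statistic is asymptotically normal uniformly over linear targets whenever the effective sample sizes diverge. This holds for any fixed number of arms, with or without a known horizon. There is an explicit sequence of instances on which this policy has regret $O(\log T)$, while every stable policy with worst-case regret $O(\sqrt T\log T)$ has regret $T^{1/2-o(1)}$.
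\end{abstract}

\section{Introduction}\label{sec:intro}

An experimenter who runs a bandit algorithm usually wants both low regret and ordinary confidence intervals for the arm means. The standard route to the second goal is stability: if every pull count is asymptotically equivalent to a deterministic sequence, the usual Gaussian approximations apply \cite{laiwei}. Canonical UCB has this property \cite{kalvit,khamaru,hkz}, and several other algorithms have been modified so that they have it too \cite{halder,yan}.

Canonical UCB ignores the reward variances. Its variance-aware counterpart \cite{audibert} spends far fewer pulls on a suboptimal arm whose rewards are nearly constant. Fan, Han, Lv, Xu and Zhou \cite{fan} found that this gain comes with a loss of stability. For a two-armed, fixed-horizon version of the rule, they identified the exact window of gaps and variances in which the optimal-arm count has no deterministic approximation. Inside that window, the Wald statistic remains asymptotically normal for each fixed linear target, but not uniformly over targets. For their policy, uniform Gaussian approximation is equivalent to stability.

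These findings concern one policy. They do not say whether the failures come from its particular bonus or from adaptation to the variances itself. We address two questions about all policies with a variance-dependent regret guarantee:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.2em]
\item \emph{Stability:} How much regret must be given up to make the pull counts stable?
\item \emph{Inference:} Must the same price be paid for uniform Gaussian approximation?
\end{enumerate}

\subsection{Model and policies}\label{sec:model}

There are $K\geq2$ arms and $T$ rounds. Arm $a$ has an i.i.d.\ reward sequence $X_{a,1},X_{a,2},\ldots$ in $[0,1]$, with mean $\mu_a$ and variance $\sigma_a^2$, and its $i$th pull reveals $X_{a,i}$. Different arms are independent. An \emph{instance} is a choice of the $K$ reward laws. Put $\mu_*=\max_a\mu_a$ and $\Delta_a=\mu_*-\mu_a$; ties and zero variances are allowed. Let
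\[
 \bar X_{a,n}=\frac1n\sum_{i=1}^nX_{a,i},\qquad
 \hat\sigma_{a,n}^2=\frac1n\sum_{i=1}^n(X_{a,i}-\bar X_{a,n})^2 .
\]
A policy chooses each arm using past observations, the horizon, and independent randomization. It is \emph{horizon-free} if it does not use $T$. The number of pulls of arm $a$ in the first $t$ rounds is $n_{a,t}$, and the regret is $\sum_a\Delta_a\E n_{a,T}$.

To measure how unequal the variances are, for $\beta\in[0,1/2]$ let
\[
 \cP_{K,\beta}=\Bigl\{\text{instances with }\min_a\sigma_a\geq\beta\max_a\sigma_a\Bigr\},
 \qquad \ell=\log\bigl(\beta^{-1}\wedge T\bigr).
\]
Thus $\cP_{K,0}$ contains every instance, and $\ell=\log T$ when $\beta=0$.

\begin{definition}\label{def:adaptive}
A policy is \emph{$f$-adaptive} on a class if, on every instance in the class,
\begin{equation}\label{eq:guarantee}
 \E n_{a,T}\leq f\left(\frac{\sigma_a^2}{\Delta_a^2}+\frac1{\Delta_a}\right)
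 \qquad\text{for every arm with }\Delta_a>0 .
\end{equation}
\end{definition}

Variance-aware UCB satisfies \eqref{eq:guarantee} on all instances with $f=O(\log T)$ \cite{audibert}. This order cannot be improved \cite{lairobbins}.

\subsection{Overview of the results}\label{sec:overview}

As in \cite{fan}, the reward laws may change with the horizon. So may $\beta$ and $f$, and also $K$ unless we say that it is fixed.

\begin{definition}\label{def:stable}
A policy is \emph{stable} on $\cP_{K,\beta}$ if, along every sequence of instances in this class and for every choice of arm $a$, there are deterministic $m_T\to\infty$ with $n_{a,T}/m_T\pto1$. For a given horizon and instance, the \emph{spread} of arm $a$ is
\[
 \spr_a=\inf\Bigl\{s>0:\ \sup_{m>0}\Prob\bigl\{|\log(n_{a,T}/m)|<s\bigr\}>2/3\Bigr\}.
\]
\end{definition}

The spread is a finite-horizon measure of instability. If a policy is stable on a class, then its largest spread over that class tends to zero; otherwise we could select a sequence of instances and arms violating the definition.

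\paragraph{The price of stability.}
Let $\spr^\star$ be the infimum, over policies that are $f$-adaptive on $\cP_{K,\beta}$, of $\sup_{\cP_{K,\beta}}\max_a\spr_a$. For $\log T\lesssim f\leq\sqrt T$ and $K\lesssim T/f$, Theorem~\ref{thm:boundary} shows that
\begin{equation}\label{eq:frontier}
 \frac{\ell}{\sqrt f}\ \lesssim\ \spr^\star\ \lesssim\ \frac{\ell+\log K}{\sqrt f}.
\end{equation}
The two sides have the same order when $K$ is fixed, and also for every $K$ when $\beta=0$. In particular, an $f$-adaptive policy can be stable on all instances if and only if
\[
 f/\log^2T\longrightarrow\infty .
\]
Every policy with the guarantee of variance-aware UCB is therefore unstable. On some instance, one of its counts fluctuates by a factor $\exp\{\kappa\sqrt{\log T}\}$ with $\kappa>0$.

The instability need not start as early as it does for variance-aware UCB. The window of \cite{fan} appears when $\beta$ falls to order $(\log T)^{-3/4}$. We construct a policy with $f=O(\log T)$ that stays stable as long as $\log(1/\beta)=o(\sqrt{\log T})$, and no policy does better.

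\paragraph{Gaussian inference.}
We next draw the exploration constant of variance-aware UCB from a uniform distribution, once, before the experiment. The resulting policy is $O(\log T)$-adaptive, so it is unstable. Nevertheless, Theorem~\ref{thm:wald} shows that its Wald statistics are asymptotically normal uniformly over linear targets, provided the effective sample sizes diverge. The theorem allows any fixed number of arms, and either a fixed-horizon or a round-dependent bonus.

The two requirements can have very different effects on regret. Theorem~\ref{thm:separation} shows that a stable policy with worst-case regret $O(\sqrt T\log T)$ gains almost nothing from the low variance of a nearly optimal arm. In Example~\ref{ex:separation}, every such policy has regret $T^{1/2-o(1)}$, while the randomized rule has regret $O(\log T)$ and uniformly valid Wald inference.

\subsection{Related work}\label{sec:related}

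\paragraph{Stable allocation rules.}
Deterministic approximations to the counts of canonical UCB are given in \cite{kalvit,khamaru,hkz}, and the bias that remains under stable index rules is computed in \cite{wangbias}. Thompson sampling can be unstable \cite{han}. Optimism and regularization have been used to obtain stable randomized algorithms \cite{yan,halder}. The closest work to ours is \cite{fan}. From it we take the variance-aware index, the uniform Wald criterion, and the observation that a quiet arm competing with a noisy arm is the difficult case. Our balancing equations are variants of those in \cite{hkz,fan}. Our stable policy works through a decreasing sequence of gap scales, as phased elimination does \cite{auerortner}. Its new feature is an exploration level that increases slowly as the scale decreases.

\paragraph{Regret and instability.}
Praharaj and Khamaru \cite{praharaj} prove that a family of minimax-optimal optimistic algorithms is unstable. Chen and Lu \cite{chenlu} show that worst-case regret times the worst-case standard deviation of a count is at least of order $T^{3/2}$ for policies with sublinear regret; see also \cite{wangye}. Their bound permits a standard deviation of $o(T)$ as soon as the regret exceeds $\sqrt T$ by a diverging factor. It therefore places no obstacle to stability at the regret level of UCB. Our lower bound uses their idea of moving the gap in statistically indistinguishable steps. We apply it to the logarithm of the quiet arm's count, which has to cross many scales while the step size stays fixed.

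\paragraph{Inference without stability.}
Besides \cite{fan}, alternatives to full stability include directional stability \cite{shen}, simulation-based tests \cite{cho}, and non-Gaussian limit theory \cite{han}. Our Wald result uses counts that are asymptotically deterministic given a random seed. A Gaussian limit under such a condition is a standard consequence of Anscombe's argument \cite{anscombe}; the work lies in verifying the condition for every instance. Randomizing a threshold so that it rarely falls near the quantity being estimated is a basic device in replicable learning \cite{impagliazzo,esfandiari}. We use the same idea for the exploration constant.

\paragraph{Notation.}
The letters $C,C_0,\kappa$ denote positive universal constants, and $C,\kappa$ may change between occurrences. We write $x\lesssim y$ for $x\leq Cy$, and $\log_+x=(\log x)\vee0$. The \emph{elasticity} of a positive decreasing function $g$ is $-\lambda g'(\lambda)/g(\lambda)$. The functions to which we apply this term are locally Lipschitz, and bounds on derivatives are meant almost everywhere. Limits are taken as $T\to\infty$.

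\paragraph{Organization.}
Section~\ref{sec:stability} determines the price of stability. Section~\ref{sec:inference} treats Wald inference with a random exploration constant, and Section~\ref{sec:comparison} compares the regret of the two approaches. Section~\ref{sec:discussion} lists what remains open. Proofs are in the appendices.

\section{The price of stability}\label{sec:stability}

Throughout this section, $C_0$ is a sufficiently large universal constant and
\begin{equation}\label{eq:range}
 C_0\log T\leq f\leq\sqrt T,\qquad 64Kf\leq T .
\end{equation}

\subsection{A lower bound for every policy}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Under \eqref{eq:range}, for every policy that is $f$-adaptive on $\cP_{K,\beta}$, there is an instance in $\cP_{K,\beta}$ on which
\[
 \spr_1\geq\frac{\ell}{700\sqrt f}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For the idea, let arm 1 always pay $1/2$ and let arm 2 be Bernoulli with mean $1/2+\theta$. At $\theta=-4\sqrt{f/T}$, the guarantee for arm 2 forces arm 1 to receive order $T$ pulls. At $\theta=4\sqrt{f/T}$, the guarantee for arm 1 allows it only order $\sqrt{fT}$ pulls. Between these values, $\log n_{1,T}$ must fall by order $\log T$. The interval consists of only $O(\sqrt f)$ steps of length $T^{-1/2}$, and the two ends of a step cannot be reliably distinguished. At one of the steps, the count must therefore take very different values with appreciable probability.

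\begin{remark}
The obstruction does not come from estimating the variances. The law of arm 1 is the same in all the instances used and may be revealed to the policy. The same proof also works with arm 2 distributed as $N(1/2+\theta,1/4)$, so that every variance is known.
\end{remark}

\subsection{Balancing counts and the quota policy}\label{sec:policy}

To see how the bound can be attained, consider first an idealized variance-aware rule with exploration level $c$. Put
\[
 d_a(x)=\frac{\sigma_a^2+x}{x^2},\qquad x>0 .
\]
The rule equalizes the indices at some level $\mu_*+\lambda$. Arm $a$ then receives about $c\,d_a(\Delta_a+\lambda)$ pulls, and $\lambda$ is determined by the budget. Reward noise changes each of these counts by a relative amount of order $c^{-1/2}$. The resulting error in $\log\lambda$ is this amount divided by the elasticity of the total count. That elasticity is close to zero when most of the budget goes to arms with $\Delta_a\gg\lambda$.

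We remove these flat stretches by letting the exploration level of an arm grow slowly with $(\Delta_a+\lambda)/\lambda$. Fix a concave, nondecreasing function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$ and slope at most $1/2$. Set $c=f/8$ and define the \emph{quota}
\begin{equation}\label{eq:quota}
 q(\lambda,x,v)=c\,\exp\bigl\{\psi(\log_+(x/\lambda))\bigr\}\,\frac{v+x}{x^2},
 \qquad \lambda,x>0,\ v\geq0,
\end{equation}
with $q(\lambda,x,v)=\infty$ for $x\leq0$. It is nonincreasing in $\lambda$ and in $x$. The exponential factor lies in $[1,e]$, so it affects the regret by at most a constant factor.

The \emph{quota policy} pulls each arm once and then runs stages $j=0,1,\ldots$, stopping as soon as $T$ pulls have been made. At the start of stage $j$, set $\lambda_j=4e^{-j/\sqrt c}$ and let $M_j$ be the largest current sample mean. For $a=1,\ldots,K$ in turn, pull arm $a$ for as long as its current count $n$ satisfies
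\begin{equation}\label{eq:rule}
 n<q\bigl(\lambda_j,\ M_j+\lambda_j-\bar X_{a,n},\ \hat\sigma_{a,n}^2\bigr).
\end{equation}
An arm attaining $M_j$ starts the stage with a quota of at least $c/\lambda_j$, so the budget is eventually exhausted.

The population quotas and their total are
\[
 q_a(\lambda)=q(\lambda,\Delta_a+\lambda,\sigma_a^2),\qquad F(\lambda)=\sum_aq_a(\lambda).
\]
Let $R=(8K/\beta)\wedge T$, and let $\gamma$ be the left derivative of $\psi$ at $\log R$.

\begin{proposition}\label{prop:balance}
Assume \eqref{eq:range} and fix an instance in $\cP_{K,\beta}$. Each $q_a$ is strictly decreasing and has elasticity at most $2$. Moreover,
\[
 F\bigl(c/(2T)\bigr)\geq2T,\qquad F(1)\leq T/2,
\]
and $F$ has elasticity at least $\gamma/2$ on $[c/(2T),1]$.
\end{proposition}

The proof is in Appendix~\ref{app:balance}. There is thus a unique $\lambda^\star\in(c/(2T),1)$ with $F(\lambda^\star)=T$. The \emph{balancing counts} are $n_a^\star=q_a(\lambda^\star)$. They are deterministic and at least $c/2$.

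\begin{theorem}\label{thm:upper}
Under \eqref{eq:range}, the quota policy is $f$-adaptive on all instances. If $\gamma>0$, then on every instance in $\cP_{K,\beta}$ and for every $z\geq1$,
\begin{equation}\label{eq:upper}
 \Prob\left\{\max_a\left|\log\frac{n_{a,T}}{n_a^\star}\right|>\frac{17z}{\gamma\sqrt f}\right\}
 \leq C\bigl(e^{-\kappa z^2}+T^{-2}\bigr).
\end{equation}
\end{theorem}

We prove Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}. The argument shows that the budget runs out between two deterministic levels on either side of $\lambda^\star$. Sharp error bounds are needed only at these two levels, which avoids an iterated-logarithm loss. In addition, only a weighted average of the errors of the arms is amplified by $1/\gamma$. This is why \eqref{eq:upper} controls all arms at once without a further factor depending on $K$.

\subsection{The stability boundary}\label{sec:boundary}

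\begin{theorem}\label{thm:boundary}
Assume \eqref{eq:range}.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The bounds \eqref{eq:frontier} hold. The upper bound is attained by the quota policy with $\psi(u)=(u/\log R)\wedge1$.
\item Suppose that $\beta=0$ or $\log K=o(\sqrt f)$. There is a policy that is both $f$-adaptive and stable on $\cP_{K,\beta}$ if and only if
\begin{equation}\label{eq:boundary}
 \ell/\sqrt f\longrightarrow0 .
\end{equation}
When \eqref{eq:boundary} holds, one such policy is the quota policy with
\begin{equation}\label{eq:psi-universal}
 \psi(u)=\frac u2\wedge\Bigl(\frac u{\sqrt f}\Bigr)^{1/2}\wedge1,
\end{equation}
which does not depend on $\beta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:boundary}. With $\beta=0$, condition \eqref{eq:boundary} is $f/\log^2T\to\infty$. With $f\asymp\log T$, it is $\log(1/\beta)=o(\sqrt{\log T})$. If $\beta$ is bounded away from zero, the condition holds automatically, in agreement with the stability of canonical UCB.

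\section{Wald inference without stability}\label{sec:inference}

In this section $K$ is fixed. For $u\in\R^K\setminus\{0\}$, the Wald statistic for $\sum_au_a\mu_a$ is
\[
 W_T(u)=\frac{\sum_au_a(\bar X_{a,n_{a,T}}-\mu_a)}
 {\bigl(\sum_au_a^2\hat\sigma_{a,n_{a,T}}^2/n_{a,T}\bigr)^{1/2}},
\]
with value zero if the denominator vanishes. Following \cite{fan}, we consider the uniform error
\[
 D_T=\sup_{u\neq0}\sup_{z\in\R}\bigl|\Prob\{W_T(u)\leq z\}-\Phi(z)\bigr|,
\]
where $\Phi$ is the standard normal distribution function, under the effective-sample-size condition
\begin{equation}\label{eq:effective}
 n_{a,T}\sigma_a^2\pto\infty,\qquad a=1,\ldots,K .
\end{equation}

Fix $\rho_0>0$. \emph{Randomized variance-aware UCB} draws $\rho$ uniformly from $[\rho_0,2\rho_0]$, independently of the rewards, and pulls each arm once. At each round $t>K$, it pulls an arm maximizing $U_a(n_{a,t-1};c_t)$, where
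\begin{equation}\label{eq:index}
 U_a(n;c)=\bar X_{a,n}+\Bigl(\hat\sigma_{a,n}\sqrt{\frac cn}\vee\frac cn\Bigr).
\end{equation}
We allow either $c_t=\rho\log T$ or the horizon-free choice $c_t=\rho\log t$. With two arms and the first choice, the policy given $\rho$ is the one in \cite{fan}.

To describe its counts, put
\[
 h_a(x)=\frac{\sigma_a^2}{x^2}\vee\frac1x,\qquad G(\lambda)=\sum_ah_a(\Delta_a+\lambda).
\]
The function $G$ decreases continuously and strictly from $\infty$ to $0$. Define $\lambda_\rho$ and $n_a^\circ(\rho)$ by
\[
 G(\lambda_\rho)=\frac T{\rho\log T},\qquad n_a^\circ(\rho)=\rho\log T\cdot h_a(\Delta_a+\lambda_\rho).
\]

\begin{theorem}\label{thm:wald}
For either choice of $c_t$, randomized variance-aware UCB has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $\rho_0\geq C_0$, it is $f$-adaptive on all instances with $f=C\rho_0\log T$.
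\item For every $\rho_0>0$ and every sequence of instances, $n_{a,T}/n_a^\circ(\rho)\pto1$ for all $a$.
\item For every $\rho_0>0$ and every sequence of instances satisfying \eqref{eq:effective}, $D_T\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:wald}. This policy leaves the flat stretches of $G$ in place. They can be long on the $\log\lambda$ axis, but the next proposition shows that they occupy little of the range of $G$. Define
\[
 H(\lambda)=\sum_ah_a(\Delta_a+\lambda)\frac{\lambda}{\Delta_a+\lambda}.
\]
Since each $h_a$ has elasticity $1$ or $2$, we have $H(\lambda)\leq-\lambda G'(\lambda)\leq2H(\lambda)$.

\begin{proposition}\label{prop:plateau}
For every instance, every horizon $T\geq2$, and every $\delta\in(0,1/4]$,
\[
 \Prob\{H(\lambda_\rho)<\delta G(\lambda_\rho)\}\leq20K\sqrt\delta .
\]
\end{proposition}

We prove this in Appendix~\ref{app:plateau}. The bound does not involve the gaps, the variances, or $T$. For most values of $\rho$, reward noise therefore has a negligible relative effect on the counts. The fluctuations required by Theorem~\ref{thm:lower} are still present, but they are carried by $\rho$, which is independent of the estimation errors.

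\begin{remark}
The probability in $D_T$ includes the draw of $\rho$. For each fixed $\rho>1$, the two-armed fixed-horizon policy has a sequence of instances on which uniform Gaussian approximation fails \cite{fan}. Theorem~\ref{thm:wald} shows that instances chosen before the draw are of this kind with vanishing probability.
\end{remark}

\section{Comparison with stable policies}\label{sec:comparison}

Theorem~\ref{thm:boundary} fixes the form of the guarantee and asks how large $f$ must be. One can instead keep the worst-case regret near the minimax rate and ask how much a stable policy can benefit from a quiet arm.

\begin{theorem}\label{thm:separation}
Suppose that a policy is stable on $\cP_{2,0}$ and has worst-case regret $O(\sqrt T\log T)$ on this class. There is a sequence $\eps_T\to0$ with the following property for all large $T$. If arm 1 has any law with mean $1/2$, and arm 2 is Bernoulli with mean $1/2+\Delta$, where $0<\Delta\leq\log T/\sqrt T$, then
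\[
 \E n_{1,T}\geq T^{1-\eps_T}.
\]
If the policy is horizon-free, then for instances of this form $\E n_{1,T}\geq\Delta^{-2+o(1)}$ as $\Delta\downarrow0$, uniformly over all $T\geq\Delta^{-2}$.
\end{theorem}

The proof is in Appendix~\ref{app:separation}. The conclusion holds even if arm 1 is deterministic.

\begin{example}\label{ex:separation}
Let arm 1 pay $1/2\pm T^{-1/4}$ with equal probabilities, and let arm 2 be Bernoulli with mean $1/2+T^{-1/2}$. Every policy in Theorem~\ref{thm:separation} has regret $T^{1/2-o(1)}$. Since $\sigma_1^2=\Delta_1$, randomized variance-aware UCB with $\rho_0=C_0$ has regret $O(\log T)$.

Its Wald inference is also uniformly valid here. Indeed, $G(\lambda)\leq2(\lambda^{-2}\vee\lambda^{-1})$ gives $\lambda_\rho=O(\sqrt{\log T/T})$. Hence $n_1^\circ(\rho)\sigma_1^2\geq\rho\sigma_1^2\log T/(\Delta_1+\lambda_\rho)\to\infty$. Also $\E n_{1,T}=O(\sqrt T\log T)$, so $n_{2,T}/T\pto1$. Thus \eqref{eq:effective} holds and $D_T\to0$.
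\end{example}

\begin{remark}
For two arms, \eqref{eq:guarantee} bounds the regret by $\{\Delta T\wedge f/(4\Delta)\}+f\leq\sqrt{fT}/2+f$, where $\Delta$ is the gap. The randomized rule therefore has worst-case regret $O(\sqrt{T\log T})$, which is within the allowance of Theorem~\ref{thm:separation}. That allowance cannot be enlarged. If $L_T/\log T\to\infty$ and $L_T\leq\log^2T$, the quota policy with $f=L_T^2$ and \eqref{eq:psi-universal} is stable. It has worst-case regret $O(L_T\sqrt T)$, and regret $O(L_T^2)$ in Example~\ref{ex:separation}.
\end{remark}

Table~\ref{tab:summary} collects the conclusions for logarithmic regret.

\begin{table}[htb]
\centering
\small
\caption{Conditions on $\beta$ for each property to hold throughout $\cP_{K,\beta}$, with $K$ fixed and $f\asymp\log T$. The last column assumes \eqref{eq:effective}. The first row refers to the two-arm model of \cite{fan}.}
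\label{tab:summary}
\begin{tabular}{@{}lcc@{}}
\toprule
 & Stability & Uniform Wald approximation\\
\midrule
Variance-aware UCB, fixed $\rho$ & $\beta(\log T)^{3/4}\to\infty$ & $\beta(\log T)^{3/4}\to\infty$\\
Best policy for each property & $\log(1/\beta)=o(\sqrt{\log T})$ & every $\beta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

Stability is usually sought as a means to Gaussian inference. Under unequal variances, it costs more than the inference it is meant to justify. It raises the factor in the regret guarantee from $\log T$ to more than $\log^2T$, while uniform Wald inference leaves the order unchanged. For algorithm design, it is enough to ask for counts that are asymptotically deterministic given the policy's own randomization.

The hard instances have gaps of order at most $\sqrt{f/T}$. Our lower bounds thus concern stability along sequences of instances, as in \cite{fan}, and do not rule out stability at each fixed instance. We have not optimized constants. The term $\log K$ in \eqref{eq:frontier} is not matched by the lower bound when it dominates $\ell$, and our stable policy uses the horizon.

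Theorem~\ref{thm:wald} is asymptotic and keeps $K$ fixed. We do not know the best rate for $D_T$ under a logarithmic variance-dependent guarantee, or how quickly $K$ can grow while $D_T\to0$ remains possible.

\begin{thebibliography}{99}\small

\bibitem{laiwei} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10:154--166, 1982.

\bibitem{kalvit} A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{khamaru} K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv:2408.04595, 2024.

\bibitem{hkz} Q. Han, K. Khamaru, and C.-H. Zhang. UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. arXiv:2412.06126, 2024.

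\bibitem{halder} B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, and K. Khamaru. Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.

\bibitem{yan} S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014, 2026.

\bibitem{audibert} J.-Y. Audibert, R. Munos, and C. Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 410:1876--1902, 2009.

\bibitem{fan} Y. Fan, Y. Han, J. Lv, X. Xu, and Z. Zhou. Allocation stability and Wald inference under variance-aware UCB. arXiv:2412.08843.

\bibitem{lairobbins} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.

\bibitem{wangbias} L. Wang, Y. Chen, and J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.

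\bibitem{han} Q. Han. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131, 2026.

\bibitem{auerortner} P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. \emph{Periodica Mathematica Hungarica}, 61:55--65, 2010.

\bibitem{praharaj} S. Praharaj and K. Khamaru. On instability of minimax optimal optimism-based bandit algorithms. arXiv preprint, 2025.

\bibitem{chenlu} Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.

\bibitem{wangye} K. Wang, Y. Ye, and H. Zhong. Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841, 2026.

\bibitem{shen} Z. Shen, H. Zenati, N. Kallus, A. Gretton, K. Khamaru, and A. Bibaut. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478, 2026.

\bibitem{cho} B. M. Cho, A. Bibaut, and N. Kallus. Simulation-based inference for adaptive experiments. arXiv:2506.02881, 2025.

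\bibitem{anscombe} F. J. Anscombe. Large-sample theory of sequential estimation. \emph{Proceedings of the Cambridge Philosophical Society}, 48:600--607, 1952.

\bibitem{impagliazzo} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In \emph{ACM Symposium on Theory of Computing}, 2022.

\bibitem{esfandiari} H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, and G. Velegkas. Replicable bandits. In \emph{International Conference on Learning Representations}, 2023.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:stability}: The price of stability}

The appendices use the following notation. The estimation error of arm $a$ at count $n$ is
\[
 e_a(n)=|\bar X_{a,n}-\mu_a|\vee|\hat\sigma_{a,n}^2-\sigma_a^2|.
\]
Let $b_a(n;c)$ be the unique $b>0$ with $c\,d_a(b)=n$, and define the event
\[
 \cE_a(t,c,\eps)=\{e_a(n)\leq\eps\,b_a(n;c)\text{ for all }1\leq n\leq t\}.
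\]
Tail bounds for these quantities are in Appendix~\ref{app:probability}. For $r\geq1$,
\begin{equation}\label{eq:scaling}
 r^{-2}d_a(x)\leq d_a(rx)\leq r^{-1}d_a(x),
\end{equation}
and the same inequalities hold for $h_a$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:chain}
Fix a policy and the laws of all arms other than arm 2. Under $\Prob_\vartheta$, let arm 2 be Bernoulli with mean $1/2+\vartheta$. Let $-1/4\leq\theta<\theta'\leq1/4$, and suppose that $\spr_1<s$ under $\Prob_\vartheta$ for every $\vartheta\in[\theta,\theta']$. If $x>0$ and $x'\geq0$ satisfy
\[
 \Prob_\theta(n_{1,T}\geq x)\geq1/2,\qquad \Prob_{\theta'}(n_{1,T}\leq x')\geq1/2,
\]
then $x'>0$ and $\log(x/x')\leq2s\{5\sqrt T(\theta'-\theta)+2\}$.
\end{lemma}

\begin{proof}
Let $J=\lceil5\sqrt T(\theta'-\theta)\rceil$, and let $\theta=\vartheta_0<\cdots<\vartheta_J=\theta'$ be equally spaced. The Kullback--Leibler divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $(p-p')^2/\{p'(1-p')\}\leq16(p-p')^2/3$. The policy uses at most $T$ rewards of arm 2. By Pinsker's inequality, the laws of $n_{1,T}$ at adjacent grid points are within total variation distance $\sqrt{8/75}<1/3$.

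For each $i$, choose $m_i>0$ such that $A_i=\{|\log(n_{1,T}/m_i)|<s\}$ has $\Prob_{\vartheta_i}$-probability greater than $2/3$. Then $\Prob_{\vartheta_i}(A_{i+1})>1/3$, so $A_i$ and $A_{i+1}$ intersect. This gives $|\log(m_i/m_{i+1})|<2s$. In the same way, $A_0$ intersects $\{n_{1,T}\geq x\}$ and $A_J$ intersects $\{n_{1,T}\leq x'\}$. Hence $x<m_0e^s$ and $x'>m_Je^{-s}$, and so $\log(x/x')\leq2s(J+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let arm 1 pay $(1\pm\beta)/2$ with equal probabilities. Let arm 2 be as in Lemma~\ref{lem:chain}, and let all other arms be Bernoulli with mean $1/4$. For $|\vartheta|\leq1/4$, all standard deviations lie in $[\beta/2,1/2]$, so these instances belong to $\cP_{K,\beta}$.

Put $\theta_0=4\sqrt{f/T}$. With $C_0\geq256$, \eqref{eq:range} gives $T\geq4^8$ and $\theta_0\leq4T^{-1/4}\leq T^{-1/8}\leq1/4$. Note that $f=T\theta_0^2/16$.

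At $\vartheta=-\theta_0$, arm 1 is optimal. By \eqref{eq:guarantee},
\[
 \E(T-n_{1,T})\leq f\Bigl(\frac1{4\theta_0^2}+\frac1{\theta_0}\Bigr)+7Kf
 \leq\frac T{64}+\frac T{64}+\frac{7T}{64}<\frac T4 .
\]
Thus $n_{1,T}\geq T/2$ with probability at least $1/2$. At $\vartheta=\theta_0$, arm 1 has gap $\theta_0$, so
\[
 \E n_{1,T}\leq f\Bigl(\frac{\beta^2}{4\theta_0^2}+\frac1{\theta_0}\Bigr)
 =T\Bigl(\frac{\beta^2}{64}+\frac{\theta_0}{16}\Bigr)\leq\frac T4e^{-\ell/8}.
\]
Thus $n_{1,T}\leq(T/2)e^{-\ell/8}$ with probability at least $1/2$.

If $\spr_1<s:=\ell/(700\sqrt f)$ for every $|\vartheta|\leq\theta_0$, Lemma~\ref{lem:chain} gives
\[
 \ell/8\leq2s(40\sqrt f+2)\leq84s\sqrt f=0.12\,\ell,
\]
which is false.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:balance}}\label{app:balance}

\begin{proof}
Write $p_a=\lambda/(\Delta_a+\lambda)$, so that
\[
 q_a(\lambda)=c\,e^{\psi(\log(1/p_a))}\,d_a(\Delta_a+\lambda).
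\]
As a function of $\lambda$, the last factor has elasticity in $[p_a,2p_a]$. The exponential factor has elasticity $(1-p_a)\psi'(\log(1/p_a))\in[0,(1-p_a)/2]$. Hence $q_a$ is strictly decreasing with elasticity at most $2$. If $1/p_a<R$, concavity of $\psi$ shows that the elasticity is at least $p_a+\gamma(1-p_a)\geq\gamma$.

Let $*$ denote an optimal arm. Then $q_*(\lambda)=c\,d_*(\lambda)\geq c/\lambda$, which gives $F(c/(2T))\geq2T$. Also $F(1)\leq(5e/4)Kc\leq Kf/2\leq T/2$.

The elasticity of $F$ is the average of those of the $q_a$, with weights $q_a/F$. It remains to show that the arms with $1/p_a<R$ carry at least half of the weight when $\lambda\in[c/(2T),1]$. If $R=T$, every arm qualifies, because $1/p_a\leq4T/c<T$. If $R=8K/\beta$, an arm with $1/p_a\geq R$ satisfies
\[
 q_a(\lambda)\leq ec\Bigl(\frac{\sigma_*^2}{\beta^2R^2\lambda^2}+\frac1{R\lambda}\Bigr)\leq\frac e{8K}\,q_*(\lambda).
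\]
Together these arms have less weight than the optimal arm, for which $1/p_*=1<R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $\delta=c^{-1/2}$ and $\cE=\bigcap_a\cE_a(T,c,1/20)$. For large $C_0$, we have $\delta\leq1/16$, and Lemma~\ref{lem:uniform} gives $\Prob(\cE^c)\leq T^{-2}$. Call a stage \emph{completed} if every arm reaches a count violating \eqref{eq:rule} within the budget. For each stage that is begun, define its effective level
\[
 \lambda_j'=M_j+\lambda_j-\mu_* .
\]
The second argument of $q$ in \eqref{eq:rule} is then $\Delta_a+\lambda_j'-(\bar X_{a,n}-\mu_a)$.

We use one elementary perturbation bound. Suppose $x>0$, $\eps\leq1/8$, and $|\hat x-x|\vee|v-\sigma_a^2|\leq\eps x$. Then $(v+\hat x)/(\sigma_a^2+x)\in[1-2\eps,1+2\eps]$ and $\hat x/x\in[1-\eps,1+\eps]$. Since $\psi$ has slope at most $1/2$,
\begin{equation}\label{eq:perturb}
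 \left|\log\frac{q(\lambda,\hat x,v)}{q(\lambda,x,\sigma_a^2)}\right|
 \leq\frac{2\eps}{1-2\eps}+\frac52\cdot\frac{\eps}{1-\eps}\leq6\eps .
\end{equation}

\subsubsection{Coarse control and regret}

\begin{lemma}\label{lem:coarse}
On $\cE$, every stage that is begun satisfies $|\lambda_j'-\lambda_j|\leq\lambda_j/4$. At the end of a completed stage $j$, the count of arm $a$ is at least $c\,d_a(2(\Delta_a+\lambda_j'))$.
\end{lemma}

\begin{proof}
We use induction on $j$. At $j=0$, we have $|M_0-\mu_*|\leq1=\lambda_0/4$. Suppose the first claim holds at stage $j$, and that this stage is completed. Let $n$ be the count of arm $a$ at its end. Put
\[
 x=\Delta_a+\lambda_j'>0,\qquad \hat x=x-(\bar X_{a,n}-\mu_a),\qquad b=b_a(n;c).
\]
Completion implies $\hat x>0$ and $n\geq c(\hat\sigma_{a,n}^2+\hat x)/\hat x^2$. If $b\geq2x$, then $\hat x\leq0.55b$ and $\hat\sigma_{a,n}^2\geq\sigma_a^2-0.05b$. Since $(v+\hat x)/\hat x^2$ decreases in $\hat x$ for $v\geq0$, this would give
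\[
 n\geq c\,\frac{\sigma_a^2+0.5b}{(0.55b)^2}>c\,d_a(b)=n .
\]
Hence $b<2x$, which is the claimed bound on the count.

It follows that $|\bar X_{a,n}-\mu_a|\leq(\Delta_a+\lambda_j')/10$ for every arm. All sample means are therefore at most $\mu_*+\lambda_j'/10$, and that of an optimal arm is at least $\mu_*-\lambda_j'/10$. Thus $|M_{j+1}-\mu_*|\leq\lambda_j'/10\leq\lambda_j/8\leq\lambda_{j+1}/4$.
\end{proof}

\begin{proof}[Proof of the regret guarantee]
Work on $\cE$. Let $\Delta_a>0$ and $4c\,d_a(\Delta_a)\leq n\leq T$. Then $b_a(n;c)\leq\Delta_a$, so $e_a(n)\leq\Delta_a/20$. Since $\lambda_j'>0$, monotonicity and \eqref{eq:perturb} bound the quota in \eqref{eq:rule} by
\[
 e^{0.3}q(\lambda_j,\Delta_a,\sigma_a^2)\leq e^{1.3}c\,d_a(\Delta_a)<n .
\]
The arm is never pulled from such a count. Therefore $\E n_{a,T}\leq4c\,d_a(\Delta_a)+1+T^{-1}\leq f\,d_a(\Delta_a)$, because $d_a(\Delta_a)\geq1$. This is \eqref{eq:guarantee}.
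\end{proof}

\subsubsection{Control near a deterministic level}

For $\lambda\in(0,1]$, write $x_a=\Delta_a+\lambda$ and define
\[
 \eps_a(\lambda)=\sup_{n\geq c\,d_a(x_a)/64}\frac{e_a(n)}{x_a},\qquad \bar\eps(\lambda)=\max_a\eps_a(\lambda).
\]
By \eqref{eq:tail-relative},
\begin{equation}\label{eq:eps-tail}
 \Prob\{\eps_a(\lambda)>\eps\}\leq4e^{-c\eps^2/512},\qquad 0<\eps\leq1 .
\end{equation}

\begin{lemma}\label{lem:fine}
Fix $\lambda\in(0,1]$. On $\cE\cap\{\bar\eps(\lambda)\leq1/16\}$, the following hold for every $\tilde\lambda\in[\lambda/2,2\lambda]$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Every stage that is begun with $\lambda_j\leq2\lambda$ satisfies $|\lambda_j'-\lambda_j|\leq\bar\eps(\lambda)\lambda$.
\item In a stage with $\lambda_j\wedge\lambda_j'\geq\tilde\lambda$, arm $a$ is pulled only from counts below $e^{12\eps_a(\lambda)}q_a(\tilde\lambda)$.
\item After a completed stage with $\lambda_j\vee\lambda_j'\leq\tilde\lambda$, the count of arm $a$ is at least $e^{-12\eps_a(\lambda)}q_a(\tilde\lambda)$.
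\end{enumerate}
\end{lemma}

\begin{proof}
In (i), $j\geq1$ because $\lambda_0=4$. Lemma~\ref{lem:coarse} gives $\lambda_{j-1}'\leq(5/4)e^\delta\lambda_j\leq4\lambda$. At the start of stage $j$, the count $n$ of arm $a$ is therefore at least $c\,d_a(8x_a)\geq c\,d_a(x_a)/64$. Thus $|\bar X_{a,n}-\mu_a|\leq\bar\eps(\lambda)(\Delta_a+\lambda)$ for every arm. Taking the largest sample mean gives $|M_j-\mu_*|\leq\bar\eps(\lambda)\lambda$.

For (ii) and (iii), put $\tilde q(n)=q(\tilde\lambda,\mu_*+\tilde\lambda-\bar X_{a,n},\hat\sigma_{a,n}^2)$. If $n\geq c\,d_a(x_a)/64$, then $e_a(n)\leq2\eps_a(\lambda)(\Delta_a+\tilde\lambda)$, and \eqref{eq:perturb} gives
\begin{equation}\label{eq:oracle}
 \bigl|\log\{\tilde q(n)/q_a(\tilde\lambda)\}\bigr|\leq12\eps_a(\lambda).
\end{equation}
In (ii), the quota in \eqref{eq:rule} is at most $\tilde q(n)$ by monotonicity. Any $n\geq e^{12\eps_a(\lambda)}q_a(\tilde\lambda)$ is at least $c\,d_a(2x_a)\geq c\,d_a(x_a)/4$. Hence \eqref{eq:oracle} applies and gives $n\geq\tilde q(n)$, so the arm is not pulled.

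In (iii), the quota is at least $\tilde q(n)$, so the count $n$ at the end of the stage satisfies $n\geq\tilde q(n)$. By Lemma~\ref{lem:coarse}, $n\geq c\,d_a(4x_a)\geq c\,d_a(x_a)/16$. Hence \eqref{eq:oracle} applies again.
\end{proof}

\subsubsection{Completion of the proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Fix $z\geq1$ and set
\[
 y=\frac{z\delta}{\gamma},\qquad g=\frac{z\delta\wedge1}2,\qquad \eps_0=\frac{y\wedge1}{16},\qquad
 \lambda_+=(\lambda^\star e^y)\wedge1,\qquad \lambda_-=(\lambda^\star e^{-y})\vee\frac c{2T}.
\]
Then $y\geq2\delta$ and $g\geq\delta/2\geq8/c$. Proposition~\ref{prop:balance} gives
\begin{equation}\label{eq:separation}
 F(\lambda_+)\leq Te^{-g},\qquad F(\lambda_-)\geq Te^g .
\end{equation}
Let $\cG$ be the event that $\cE$ holds and that, for both $\lambda=\lambda_+$ and $\lambda=\lambda_-$,
\[
 \bar\eps(\lambda)\leq\eps_0,\qquad
 \sum_a\frac{q_a(\lambda)}{F(\lambda)}\{\eps_a(\lambda)\wedge1\}\leq\frac g{100}.
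\]
We first bound the counts on $\cG$, and then bound $\Prob(\cG^c)$.

\emph{Lower bounds on the counts.}
Let $j_+$ be the last index with $\lambda_j\geq(1+\eps_0)\lambda_+$. Every stage $j\leq j_+$ that is begun has $\lambda_j\wedge\lambda_j'\geq\lambda_+$. This follows from Lemma~\ref{lem:coarse} when $\lambda_j>2\lambda_+$, and from Lemma~\ref{lem:fine}(i) otherwise. Now use Lemma~\ref{lem:fine}(ii), the bound $q_a(\lambda_+)\geq c/2$, and $e^{12\eps}\leq1+24\eps$ for $0\leq\eps\leq1/16$. Throughout these stages, the total count is at most
\[
 \sum_a\bigl\{e^{12\eps_a(\lambda_+)}q_a(\lambda_+)+1\bigr\}
 \leq F(\lambda_+)\Bigl(1+\frac{24g}{100}+\frac2c\Bigr)\leq Te^{-g}(1+g/2)<T .
\]
Hence stage $j_+$ is completed. By the choice of $j_+$ and Lemma~\ref{lem:fine}(i),
\[
 \lambda_{j_+}\vee\lambda_{j_+}'\leq e^{2\eps_0+\delta}\lambda_+\leq2\lambda_+ .
\]
Lemma~\ref{lem:fine}(iii) and the elasticity bound for $q_a$ give
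\[
 \log(n_{a,T}/n_a^\star)\geq-12\eps_0-2(y+2\eps_0+\delta)\geq-4y .
\]

\emph{Upper bounds on the counts.}
Let $j_-$ be the first index with $\lambda_j\leq(1-\eps_0)\lambda_-$. If this stage were completed, Lemma~\ref{lem:fine}(i) would give $\lambda_{j_-}'\leq\lambda_-$. By Lemma~\ref{lem:fine}(iii) and \eqref{eq:separation}, the total count would be at least
\[
 \sum_a\{1-12\eps_a(\lambda_-)\}q_a(\lambda_-)\geq Te^g(1-0.12g)>T .
\]
This is impossible, so all pulls after initialization occur in stages $j\leq j_-$. In these stages, Lemmas~\ref{lem:coarse} and \ref{lem:fine}(i) give
\[
 \lambda_j\wedge\lambda_j'\geq\tilde\lambda:=(1-2\eps_0-\delta)\lambda_-\geq e^{-4\eps_0-2\delta}\lambda_-\geq\lambda_-/2 .
\]
Lemma~\ref{lem:fine}(ii) yields $n_{a,T}\leq e^{12\eps_0}q_a(\tilde\lambda)(1+2/c)$. Therefore
\[
 \log(n_{a,T}/n_a^\star)\leq12\eps_0+2(y+4\eps_0+2\delta)+2\delta^2\leq6y .
\]
Since $6y\leq17z/(\gamma\sqrt f)$, the event in \eqref{eq:upper} is contained in $\cG^c$.

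\emph{The probability of $\cG^c$.}
Fix $\lambda\in\{\lambda_-,\lambda_+\}$. Integrating \eqref{eq:eps-tail} gives
\[
 \E\exp\bigl\{c(\eps_a(\lambda)\wedge1)^2/1024\bigr\}\leq5 .
\]
By Jensen's inequality, the same bound holds for the weighted average in the definition of $\cG$, whose weights are deterministic. This average therefore exceeds $g/100$ with probability at most $5e^{-\kappa(z^2\wedge c)}$.

Concavity gives $\gamma\log R\leq\psi(\log R)\leq1$, and \eqref{eq:range} gives $R\geq K\vee16$. A union bound in \eqref{eq:eps-tail} now shows that
\[
 \Prob\{\bar\eps(\lambda)>\eps_0\}\leq4R\,e^{-\kappa z^2\log^2R}+4Ke^{-\kappa c}.
\]
Since $z^2\log^2R\geq(z^2+\log^2R)/2$, the first term is at most $Ce^{-\kappa z^2/2}$. Finally, $Ke^{-\kappa c}\leq T^{-2}$ for large $C_0$. Adding these bounds and $\Prob(\cE^c)$ proves \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:boundary}}\label{app:boundary}

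\begin{proof}
(i) The lower bound is Theorem~\ref{thm:lower}. The stated $\psi$ is admissible because $\log R\geq2$, and it has $\gamma=1/\log R$. For large $C_0$ and a large universal $z$, the right side of \eqref{eq:upper} is less than $1/3$. Every spread is then at most $C\log R/\sqrt f$, and $\log R\leq\ell+4\log K$.

(ii) If \eqref{eq:boundary} fails, Theorem~\ref{thm:lower} shows that the largest spread of an $f$-adaptive policy does not tend to zero. Such a policy is not stable.

If \eqref{eq:boundary} holds, either assumption in (ii) gives $\log R=o(\sqrt f)$. For \eqref{eq:psi-universal} and all large $T$, we then have $\gamma\geq\frac12(\sqrt f\log R)^{-1/2}$. Hence
\[
 \frac1{\gamma\sqrt f}\leq2\Bigl(\frac{\log R}{\sqrt f}\Bigr)^{1/2}\longrightarrow0 .
\]
Letting $z\to\infty$ slowly in \eqref{eq:upper} gives $\max_a|n_{a,T}/n_a^\star-1|\pto0$. Since $n_a^\star\geq c/2\to\infty$, the policy is stable.
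\end{proof}

\section{Proofs for Section~\ref{sec:inference}: Wald inference without stability}

\subsection{Proof of Proposition~\ref{prop:plateau}}\label{app:plateau}

\begin{proof}
Put $M=T/(\rho_0\log T)$. The variable $G(\lambda_\rho)=M\rho_0/\rho$ takes values in $[M/2,M]$ and has density at most $4/M$. Let
\[
 S=\{\lambda>0:\ G(\lambda)\leq M,\ H(\lambda)<\delta G(\lambda)\},\qquad g_a(\lambda)=h_a(\Delta_a+\lambda).
\]
The probability in question is at most $(4/M)\sum_a\int_S|g_a'(\lambda)|\,d\lambda$. On $S$, we have $g_a\leq M$ and $g_ap_a\leq\delta M$, where $p_a=\lambda/(\Delta_a+\lambda)$. We split $S$ according to the size of $p_a$.

Where $p_a>\sqrt\delta$, we have $g_a\leq\sqrt\delta M$. Since $g_a$ is positive and monotone, this part contributes at most $\sqrt\delta M$ to the integral.

Where $p_a\leq\sqrt\delta$, we have $\Delta_a>0$ and $\lambda\leq2\sqrt\delta\Delta_a$. Also $|g_a'|\leq2g_a/(\Delta_a+\lambda)\leq2M/\Delta_a$. This part contributes at most $4\sqrt\delta M$. Summing over the arms gives the bound $20K\sqrt\delta$.
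\end{proof}

\subsection{Proof of Theorem~\ref{thm:wald}}\label{app:wald}

Let $B_a(n;c)=\sigma_a\sqrt{c/n}\vee(c/n)$. For $x>0$,
\begin{equation}\label{eq:invert}
 B_a(n;c)\geq x\iff n\leq c\,h_a(x),\qquad B_a(n;c)\leq x\iff n\geq c\,h_a(x).
\end{equation}
Since $c\,d_a(2B_a(n;c))\leq3n/4$, we have $b_a(n;c)\leq2B_a(n;c)$. For every $c'>0$, the map $v\mapsto\sqrt{vc'/n}\vee(c'/n)$ is $1/2$-Lipschitz on $[0,\infty)$. On $\cE_a(t,c,\eps)$, it follows that
\begin{equation}\label{eq:index-error}
 |U_a(n;c')-\mu_a-B_a(n;c')|\leq\tfrac32e_a(n)\leq3\eps B_a(n;c)
 \qquad\text{for all }n\leq t,\ c'>0 .
\end{equation}
Write $\cE_{a,t}=\cE_a(t,\rho_0\log t,1/6)$. On this event, the index error of arm $a$ at round $t$ is at most $B_a(n_{a,t-1};c_t)/2$.

\subsubsection{Regret}

\begin{proof}[Proof of part (i)]
Let $*$ be an optimal arm and let $\Delta_a>0$. On $\cE_{*,t}\cap\cE_{a,t}$, the index of arm $*$ at round $t$ exceeds $\mu_*$. Arm $a$ can then be selected from count $n$ only if $\frac32B_a(n;c_t)\geq\Delta_a$. By \eqref{eq:invert} and \eqref{eq:scaling}, this requires $n\leq\frac92\rho_0\log T\cdot d_a(\Delta_a)$. Lemma~\ref{lem:uniform} gives
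\[
 \E n_{a,T}\leq\tfrac92\rho_0\log T\cdot d_a(\Delta_a)+1+\sum_{t\geq3}8(1+\log_2t)\,t^{-\rho_0/1152}.
\]
For $\rho_0\geq2304$, the series is bounded by a universal constant. Since $d_a(\Delta_a)\geq1$, the claim follows.
\end{proof}

\subsubsection{The counts given the exploration constant}

\begin{proof}[Proof of part (ii)]
Put $c=\rho\log T$, $\eta=(\log T)^{-1/4}$, and $t_1=\lceil\sqrt{\log T}\rceil$. We take $T$ large, and implied constants may depend on $K$ and $\rho_0$. Work on the event
\[
 \bigcap_a\Bigl(\cE_a(T,\rho_0\log T,\eta/3)\cap\bigcap_{t\geq t_1}\cE_{a,t}\Bigr).
\]
Its probability tends to one by Lemma~\ref{lem:uniform}. For the intersection over $t$, note that $\cE_{a,t}$ contains $\cE_a(e^{2^{i+1}},\rho_02^i,1/6)$ whenever $2^i\leq\log t<2^{i+1}$. The failure probabilities of these last events are summable in $i$.

For $t_1\leq t\leq T$, let $\mu_*+\Lambda_t$ be the largest index at round $t$. Every arm satisfies $B_a(n_{a,t-1};c_t)/2\leq\Delta_a+\Lambda_t$. Hence $\Lambda_t>0$ and $n_{a,t-1}\geq c_th_a(\Delta_a+\Lambda_t)/4$. Summing over the arms gives
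\begin{equation}\label{eq:early}
 G(\Lambda_t)\leq\frac{4t}{\rho\log t}.
\end{equation}
Let $\Lambda=\min_{t_1\leq t\leq T}\Lambda_t$, attained at round $\tau$.

Suppose that the last pull of arm $a$ occurs at a round $t\geq t_1$. Since $c_t\leq c$, we have $U_a(n_{a,T}-1;c)\geq\mu_*+\Lambda$. By \eqref{eq:index-error}, $(1+\eta)B_a(n_{a,T}-1;c)\geq\Delta_a+\Lambda$. If the last pull is earlier, then $n_{a,T}\leq t_1$. In both cases,
\begin{equation}\label{eq:count-up}
 n_{a,T}\leq(1+\eta)^2c\,h_a(\Delta_a+\Lambda)+t_1 .
\end{equation}
Summing gives $cG(\Lambda)\geq T/2$. Since $G(1)\leq K$, this implies $\Lambda\leq1$. Together with \eqref{eq:early}, it also implies $\tau/\log\tau\geq T/(8\log T)$. Hence $\tau\geq T/10$ and $c_\tau\geq(1-\eta)c$.

At round $\tau$, every index is at most $\mu_*+\Lambda$. Using $B_a(n;c_\tau)\geq(1-\eta)B_a(n;c)$ and \eqref{eq:index-error}, we obtain $(1-2\eta)B_a(n_{a,\tau-1};c)\leq\Delta_a+\Lambda$. Thus
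\begin{equation}\label{eq:count-down}
 n_{a,T}\geq(1-2\eta)^2c\,h_a(\Delta_a+\Lambda).
\end{equation}
Since $h_a(\Delta_a+\Lambda)\geq1/2$ and $t_1/c=O(\eta)$, \eqref{eq:count-up} and \eqref{eq:count-down} give
\begin{equation}\label{eq:terminal}
 n_{a,T}=\{1+O(\eta)\}\,c\,h_a(\Delta_a+\Lambda),\qquad G(\Lambda)=\{1+O(\eta)\}\,G(\lambda_\rho).
\end{equation}

By Proposition~\ref{prop:plateau}, $H(\lambda_\rho)\geq\sqrt\eta\,G(\lambda_\rho)$ outside an event of probability $O(\eta^{1/4})$. For $r\in[1/2,2]$, \eqref{eq:scaling} gives $H(r\lambda)\geq H(\lambda)/8$. Outside that event, therefore,
\[
 |G(e^s\lambda_\rho)-G(\lambda_\rho)|\geq\frac{|s|\sqrt\eta}8\,G(\lambda_\rho),\qquad |s|\leq\log2 .
\]
Monotonicity of $G$ and \eqref{eq:terminal} imply $|\log(\Lambda/\lambda_\rho)|=O(\sqrt\eta)$. A final use of \eqref{eq:scaling} and \eqref{eq:terminal} gives $n_{a,T}/n_a^\circ(\rho)=1+O(\sqrt\eta)$ with probability tending to one.
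\end{proof}

\subsubsection{Uniform Gaussian approximation}

\begin{proof}[Proof of part (iii)]
For large $T$, we have $\lambda_\rho\leq1$ and hence $n_a^\circ(\rho)\geq\frac12\rho_0\log T$. Let $m_a=\lceil n_a^\circ(\rho)\rceil$, which is a function of $\rho$ alone. By part (ii) and \eqref{eq:effective}, $n_{a,T}/m_a\pto1$ and $m_a\sigma_a^2\pto\infty$. Put
\[
 S_{a,n}=\sum_{i=1}^n(X_{a,i}-\mu_a),\qquad Z_a^\circ=\frac{S_{a,m_a}}{\sigma_a\sqrt{m_a}} .
\]
Choose a deterministic $\delta_T\to0$ with $\Prob(|n_{a,T}/m_a-1|>\delta_T)\to0$ for all $a$. For $\eps\in(0,1]$, Kolmogorov's maximal inequality and Lemma~\ref{lem:tail} give
\begin{align*}
 \Prob\Bigl\{\max_{|n-m_a|\leq\delta_Tm_a}|S_{a,n}-S_{a,m_a}|>\eps\sigma_a\sqrt{m_a}\Bigm|\rho\Bigr\}&\leq2\delta_T/\eps^2,\\
 \Prob\Bigl\{\sup_{n\geq m_a/2}e_a(n)>\eps\sigma_a^2\Bigm|\rho\Bigr\}&\leq4e^{-\eps^2m_a\sigma_a^2/32}.
\end{align*}
Write $\hat s_a=\hat\sigma_{a,n_{a,T}}/\sqrt{n_{a,T}}$ and $s_a=\sigma_a/\sqrt{m_a}$. Since $\E(Z_a^\circ)^2=1$, these bounds imply
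\[
 \hat s_a/s_a\pto1,\qquad Z_a-Z_a^\circ\pto0,\qquad\text{where }Z_a=(\bar X_{a,n_{a,T}}-\mu_a)/\hat s_a .
\]

Let $\hat w(u)$ and $w(u)$ be the unit vectors in the directions $(u_a\hat s_a)_a$ and $(u_as_a)_a$. Then $\sup_{u\neq0}\|\hat w(u)-w(u)\|\pto0$. When all $\hat s_a$ are positive, $W_T(u)=\hat w(u)\cdot Z$. Hence
\begin{equation}\label{eq:wald-approx}
 \sup_{u\neq0}|W_T(u)-w(u)\cdot Z^\circ|\pto0 .
\end{equation}
Given $\rho$, the vector $w(u)$ is deterministic. The variable $w(u)\cdot Z^\circ$ is then a sum of independent centered terms with total variance one, each bounded by $\max_a(m_a\sigma_a^2)^{-1/2}$. The Berry--Esseen theorem gives
\[
 \sup_{u\neq0}\sup_z\bigl|\Prob\{w(u)\cdot Z^\circ\leq z\}-\Phi(z)\bigr|
 \leq\E\Bigl[1\wedge C\max_a(m_a\sigma_a^2)^{-1/2}\Bigr]\longrightarrow0 .
\]
Together with \eqref{eq:wald-approx} and the uniform continuity of $\Phi$, this proves $D_T\to0$.
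\end{proof}

\section{Proof for Section~\ref{sec:comparison}: Comparison with stable policies}\label{app:separation}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
By stability, there is $s_T\to0$ such that $\spr_1<s_T$ on every instance at horizon $T$, for all large $T$. Suppose that the regret is at most $A\sqrt T\log T$. Apply Lemma~\ref{lem:chain} with the given law of arm 1 and
\[
 \theta=-4A\log T/\sqrt T,\qquad \theta'=\Delta .
\]
At $\theta$, the regret bound gives $\E n_{2,T}\leq T/4$, so we may take $x=T/2$. By Markov's inequality, we may take $x'=2\E_{\theta'}n_{1,T}$. Therefore
\[
 \log\frac T{4\E_{\theta'}n_{1,T}}\leq2s_T\{5(4A+1)\log T+2\}=o(\log T).
\]
The right side does not depend on $\Delta$ or on the law of arm 1. This proves the first claim.

For a horizon-free policy, apply the first claim at $t=\lfloor\Delta^{-2}\rfloor$, for which $\Delta\leq t^{-1/2}$. Since $n_{1,T}\geq n_{1,t}$ for $T\geq t$, we obtain $\E n_{1,T}\geq t^{1-\eps_t}=\Delta^{-2+o(1)}$.
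\end{proof}

\section{Probability lemmas}\label{app:probability}

The following two bounds are standard consequences of Bernstein's inequality. We give the proofs to fix the constants.

\begin{lemma}\label{lem:tail}
For all real $k,y>0$,
\[
 \Prob\Bigl\{\sup_{n\geq k}e_a(n)>y\Bigr\}\leq4\exp\Bigl\{-\frac{ky^2}{8(\sigma_a^2+y)}\Bigr\}.
\]
In particular, for $r,x>0$ and $\eps\in(0,1]$,
\begin{equation}\label{eq:tail-relative}
 \Prob\Bigl\{\sup_{n\geq r\,d_a(x)}e_a(n)>\eps x\Bigr\}\leq4e^{-r\eps^2/8}.
\end{equation}
\end{lemma}

\begin{proof}
The errors vanish if $\sigma_a=0$, so assume $\sigma_a>0$. Let $S_n$ and $S_n'$ be the partial sums of $X_{a,i}-\mu_a$ and $(X_{a,i}-\mu_a)^2-\sigma_a^2$. Since $\hat\sigma_{a,n}^2-\sigma_a^2=S_n'/n-(S_n/n)^2$ and $|S_n/n|\leq1$, we have $e_a(n)\leq(|S_n|+|S_n'|)/n$.

Let $Y_n$ be any one of the four walks $\pm S_n,\pm S_n'$. Its increments are centered, bounded by one, and have variance at most $\sigma_a^2$. For $\theta\in(0,3)$, Bernstein's bound on the moment generating function shows that $\exp\{\theta Y_n-n\varphi(\theta)\}$ is a supermartingale, where $\varphi(\theta)=\theta^2\sigma_a^2/\{2(1-\theta/3)\}$. Take $v=y/2$ and $\theta=v/(\sigma_a^2+v/3)$. Then
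\[
 \theta v-\varphi(\theta)=\frac{v^2}{2(\sigma_a^2+v/3)}\geq\frac{y^2}{8(\sigma_a^2+y)} .
\]
If $Y_n>nv$ for some $n\geq k$, the supermartingale exceeds $\exp\{k(\theta v-\varphi(\theta))\}$. Ville's inequality and a union bound over the four walks prove the first claim. Substituting $k=r(\sigma_a^2+x)/x^2$ and $y=\eps x$ proves \eqref{eq:tail-relative}.
\end{proof}

\begin{lemma}\label{lem:uniform}
For $t\geq1$, $c>0$, and $\eps\in(0,1]$,
\[
 \Prob\{\cE_a(t,c,\eps)\text{ fails}\}\leq4(1+\log_2t)\,e^{-c\eps^2/32}.
\]
\end{lemma}

\begin{proof}
Let $k\leq t$ be a power of two. By \eqref{eq:scaling}, $b_a(n;c)\geq b_a(k;c)/2$ for $k\leq n\leq2k$. Apply \eqref{eq:tail-relative} with $r=c$, $x=b_a(k;c)$, and $\eps/2$ in place of $\eps$. Then sum over the at most $1+\log_2t$ values of $k$.
\end{proof}

\end{document}
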